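# Topological Limits of Integral Policy Iteration in Continuous Time and Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

Integral policy iteration (IPI) improves a continuous feedback policy monotonically, and under discounting it can start from a policy that is not stabilizing. This paper shows that such improvement obeys a conservation law. If the initial value exceeds a level at every state where the reward can reach that level (both measured as rates), then the corresponding superlevel set of the value keeps its homotopy type at every iteration and in the limit. The law holds for arbitrary continuous dynamics and upper-bounded rewards, and for every update with nonnegative advantage, as long as policies and values are continuous. It gives lower bounds on the loss that do not decrease with the number of iterations. In every dimension, we obtain an open set of problems and initial critics on which IPI with truncated evaluation is well defined and never leaves a suboptimal hill of the reward. In dimension one, we obtain a $C^3$-open set of problems and initial policies on which exact IPI is well defined forever and converges to a discontinuous, suboptimal limit, although a continuous, globally stabilizing optimal policy exists. Convergence of IPI to the optimum is therefore not even a generic property.

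*Key words:* policy iteration, reinforcement learning, continuous time and space, lower bounds, topological obstructions

## 1 Introduction

In a finite discounted Markov decision process, policy iteration (PI) has no local optima. Lee and Sutton (2017) developed PI for environments given by ordinary differential equations and removed the customary requirement of a stabilizing initial policy. Their Theorem 4 shows that the values $v_i$ increase to a lower semicontinuous function $\hat v$. Their Theorem 5 gives convergence to the optimal value $v_*$ in two senses. Part (C1) uses an abstract metric supplied by a converse of the contraction principle. Part (C2) gives locally uniform convergence, provided that $\hat v$ is an admissible value function and that the PI operator is continuous.

One would like to remove these provisos, at least for generic problems or after a small random perturbation of the initial policy. We show that this is impossible, and that the cause is shared by a whole class of improvement methods.

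### 1.1 Convergence Results and Topological Obstructions

The positive results we know for nonlinear problems are of two kinds. The first kind assumes extra properties of the iterates, a stabilizing initial policy, or both (Lee and Sutton, 2021; Kundu and Kunisch, 2020; Ehring, Azmi, and Haasdonk, 2025). The second adds viscosity or finite differences, after which PI converges globally at a geometric rate (Tang, Tran, and Zhang, 2023; Cho and Kim, 2026; Gomes et al., 2026). In the latter works, the difficulty with unregularized PI is that a step may be undefined. In our examples every step is defined.

In undiscounted discrete time, PI can stop at a suboptimal solution of the Bellman equation (Bertsekas, 2015). Our mechanism is different: in the scalar example, only one admissible value function solves the Hamilton–Jacobi–Bellman equation (HJBE).

The closest technical antecedent is the fact that, in stabilization problems, sublevel sets of the current cost are invariant under the improved policy (Lee, Park, and Choi, 2014b; Ehring et al., 2025). Deforming such sets along a flow is classical (Milnor, 1963; Wilson, 1967; Conley, 1978). In control theory, arguments of this type show that a desired continuous feedback does not exist (Sontag, 1999; Kvalheim, 2023). Here the desired feedback exists, and the obstruction is to *reaching it by improvement*. We know of no earlier statement of this obstruction, or of a failure of exact IPI on an open set.

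### 1.2 Contributions and Organization

1. We prove the conservation law and derive lower bounds from it (Theorem 1 and Corollary 1). They cover exact, damped and truncated updates, as well as sufficiently accurate approximate ones.
2. For perturbations of the saturated single integrator in any dimension, we prove that IPI started near the value of the zero policy never leaves a hill of the reward (Theorem 2).
3. For an open class of scalar problems, defined by a curvature bound at the minima of the reward, we prove that exact IPI is well defined from every $C^3$-small initial policy, and we compute its limit (Theorem 3).

Section 2 fixes the setting, and Sections 3 and 4 prove these results. Section 5 gives examples with a smooth optimal policy. Two technical lemmas are proved in the appendices.

**Notation.** $\|\cdot\|_{C^k}$ is the supremum norm of a function and its derivatives up to order $k$. The letter $C$ denotes positive constants that may change from line to line.

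## 2 Preliminaries

### 2.1 The RL Problem

The environment is $\dot X_t=f(X_t,U_t)$, with $X_t\in\mathbb R^n$ and $U_t\in\mathcal U\subseteq\mathbb R^m$. The dynamics $f$ and the reward $R$ are continuous, and $R$ is bounded above. The discount factor is $\gamma\in(0,1)$, and $\rho=-\ln\gamma$.

A *policy* is a continuous map $\pi:\mathbb R^n\to\mathcal U$ whose closed loop has a unique solution on $[0,\infty)$ from each state. By uniqueness, $X_t$ depends continuously on $(t,X_0)$ (Hartman, 1964, Theorem II.3.2). With $R^\pi(x)=R(x,\pi(x))$ and $X_0=x$, put

$$v_\pi(x)=\int_0^\infty e^{-\rho t}R^\pi(X_t)\,dt,\qquad B^\pi_tV(x)=\int_0^te^{-\rho s}R^\pi(X_s)\,ds+e^{-\rho t}V(X_t).$$

The policy is *admissible* if $v_\pi$ is finite, and $v_*=\sup_\pi v_\pi$. The Hamiltonian is $h(x,u,p)=R(x,u)+p\cdot f(x,u)$. A policy is *greedy* for $V\in C^1$ if it maximizes $h(x,\cdot,\nabla V(x))$ at each $x$. *Exact IPI* sets $v_i=v_{\pi_i}$ and takes $\pi_{i+1}$ greedy for $v_i$.

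### 2.2 Improvement Chains

A *critic* is a continuous function $V:\mathbb R^n\to\mathbb R$ that is bounded above. Let $\varepsilon\ge0$.

**Definition 1** A policy $\pi$ *$\varepsilon$-supports* a critic $V$ if

$$V\le B_t^\pi V+\varepsilon(1-e^{-\rho t})/\rho\qquad\text{for all }t\ge0.\tag{1}$$

An *$\varepsilon$-chain* is a finite or infinite sequence $V_0,\pi_1,V_1,\pi_2,\dots$ in which $\pi_i$ $\varepsilon$-supports both $V_{i-1}$ and $V_i$. It is *monotone* if $V_{i-1}\le V_i$ for all $i$. We omit $\varepsilon$ when it is zero.

For $V\in C^1$, differentiating or integrating along trajectories shows that (1) is equivalent to $h(x,\pi(x),\nabla V(x))\ge\rho V(x)-\varepsilon$. Letting $t\to\infty$ in (1) gives $v_\pi\ge V-\varepsilon/\rho$.

Exact IPI therefore produces a monotone chain. So does any method with $C^1$ values that evaluates exactly and selects actions of nonnegative advantage.

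*Truncated IPI* is the generalized PI scheme (cf. Lee, Park, and Choi, 2014a)

$$\pi_{i+1}\text{ greedy for }V_i,\qquad V_{i+1}=B^{\pi_{i+1}}_{\Delta t}V_i .\tag{2}$$

It also produces a monotone chain, provided that $\pi_1$ supports $V_0$. Indeed, if $\pi$ supports $V$, then $B^\pi_tB^\pi_{\Delta t}V=B^\pi_{\Delta t}B^\pi_tV\ge B^\pi_{\Delta t}V\ge V$. So $\pi$ supports the new critic, and hence so does its greedy policy. For $\Delta t=\infty$ we read (2) as exact IPI.

## 3 A Conservation Law for Policy Improvement

### 3.1 Conservation of the Homotopy Type

Let $\Phi\in C^1(\mathbb R^n)$ be bounded below, and define

$$A=\{x:\ h(x,u,\nabla\Phi(x))\ge\rho\Phi(x)-\varepsilon\ \text{ for some }u\in\mathcal U\}.$$

**Definition 2** A critic $V$ *clears* $\Phi$ if $V>\Phi$ on $A$.

The main case is a constant $\Phi=c/\rho$. Then $A$ is the set of states where some action earns reward at least $c-\varepsilon$, and the definition does not involve the dynamics.

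**Lemma 1** *Suppose that $V$ clears $\Phi$ and $\pi$ $\varepsilon$-supports $V$. Then every $\pi$-trajectory starting in $O=\{V>\Phi\}$ stays in $O$ and meets $A$.*

**Proof.** Put $Y(t)=e^{-\rho t}(V-\Phi)(X_t)$. By (1) and the chain rule for $\Phi$, for $s<t$,

$$Y(t)-Y(s)\ge\int_s^te^{-\rho\tau}\Big[\rho\Phi(X_\tau)-\varepsilon-h\big(X_\tau,\pi(X_\tau),\nabla\Phi(X_\tau)\big)\Big]d\tau .$$

The bracket is continuous in $\tau$ and positive whenever $X_\tau\notin A$.

Suppose that $t$ is the first zero of $Y$. Then $X_t\notin A$, since $V$ clears $\Phi$. Hence $Y(s)<Y(t)=0$ for $s$ slightly below $t$, a contradiction.

If the trajectory never met $A$, then $Y(t)\ge Y(0)>0$ for all $t$. This is impossible because $V-\Phi$ is bounded above. □

**Lemma 2** *Let $W\subseteq O$ be open subsets of $\mathbb R^n$ that are forward invariant under a policy. If every trajectory from $O$ meets $W$, then $W\hookrightarrow O$ is a homotopy equivalence.*

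**Proof.** The sets $\{X_0\in O:X_T\in W\}$ are open, increase with $T$, and cover $O$. So each compact subset of $O$ is carried into $W$ in finite time. The flow thus deforms any map $(D^k,\partial D^k)\to(O,W)$, $k\ge0$, through maps of pairs to a map into $W$. Hence the inclusion is a weak homotopy equivalence. Open subsets of $\mathbb R^n$ admit CW structures, and a weak equivalence between CW complexes is a homotopy equivalence (Hatcher, 2002, Theorem 4.5). □

**Theorem 1 (Conservation Law)** *Consider an $\varepsilon$-chain whose critics all clear $\Phi$, and let $O_i=\{V_i>\Phi\}$. For each $i\ge1$, both inclusions*

$$O_{i-1}\hookleftarrow O_{i-1}\cap O_i\hookrightarrow O_i$$

*are homotopy equivalences. If the chain is monotone, it suffices that $V_0$ clears $\Phi$. In that case, with $\hat V=\sup_iV_i$, the inclusion $O_0\hookrightarrow\{\hat V>\Phi\}$ is also a homotopy equivalence.*

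**Proof.** Apply Lemma 1 to $(V_{i-1},\pi_i)$ and to $(V_i,\pi_i)$. Both $O_{i-1}$ and $O_i$ are invariant under $\pi_i$, and trajectories from either set meet $A\subseteq O_{i-1}\cap O_i$. Lemma 2 gives the first claim.

In the monotone case, every $V_i\ge V_0$ clears $\Phi$, and $\{\hat V>\Phi\}$ is the increasing union of the open sets $O_i$. Every compact subset of the union lies in some $O_i$. So the inclusion of $O_0$ is a weak equivalence, and hence a homotopy equivalence. □

Under monotone improvement a cleared superlevel set may grow, but its components never merge and its holes never close, even in the limit.

### 3.2 Lower Bounds on the Loss

**Corollary 1** *In Theorem 1, let $\Phi=c/\rho$.*

*(a) If $D$ is a component of $O_0$ and $x\in A\cap D$, then for all $i\ge1$,*

$$\rho\,v_{\pi_i}(x)\le\max\Big\{c,\ \sup_{(A\cap D)\times\mathcal U}R\Big\}.$$

*(b) Let the chain be monotone and let $c'>c$. Suppose that some singular cycle in $O_0$ does not bound in $O_0$ but bounds in $\{\rho v_*>c'\}$. Then $\sup(v_*-\hat V)>(c'-c)/\rho$.*

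**Proof.** (a) By Theorem 1, the partition of $A$ by the components of $O_i$ does not depend on $i$. The $\pi_i$-trajectory from $x$ stays in one component of $O_i$. Each of its states therefore lies in $A\cap D$ or outside $A$, and outside $A$ the reward is below $c$.

(b) Otherwise $\{\rho v_*>c'\}\subseteq\{\rho\hat V>c\}$. The cycle would bound in the latter set, contradicting Theorem 1. □

The argument for (b) is the usual one for stability of persistent homology (Cohen-Steiner, Edelsbrunner, and Harer, 2007).

**Remark 1 (Approximate evaluation)** Suppose that the $V_i$ are bounded and $C^1$, that $|h(x,\pi_i(x),\nabla V_i)-\rho V_i|\le\varepsilon_i\le\varepsilon$, and that $\pi_{i+1}$ is greedy for $V_i$. This is an $\varepsilon$-chain, and

$$V_{i+1}\ge v_{\pi_{i+1}}-\varepsilon_{i+1}/\rho\ge V_i-(\varepsilon_i+\varepsilon_{i+1})/\rho.$$

So Theorem 1 applies whenever $2\sum_i\varepsilon_i<\rho\inf_A(V_0-\Phi)$.

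**Remark 2 (Stabilizing initial policies)** Let $\varepsilon=0$. Suppose that $\pi$ makes $x_e$ globally asymptotically stable, that $v_\pi$ is a critic clearing $\Phi$, and that $O=\{v_\pi>\Phi\}$ is nonempty. By Lemma 1, $x_e\in\overline O$. Hence $h(x_e,\pi(x_e),\nabla\Phi(x_e))=\rho v_\pi(x_e)\ge\rho\Phi(x_e)$, and so $x_e\in A\subseteq O$. The flow carries each compact subset of $O$ into a ball around $x_e$ inside $O$, so $O$ is contractible. The obstruction thus vanishes when both $\pi_0$ and the optimal policy are globally stabilizing. It is a cost of dropping that requirement.

### 3.3 Case Study: Saturated Inputs in Any Dimension

Let $\mathcal U=[-1,1]^n$ and

$$f=f_d(x)+F_c(x)u,\qquad R=R_0(x)-\sum_{j}\int_0^{u_j}\operatorname{artanh}s\,ds,$$

with $f_d,F_c,R_0$ smooth and bounded. This is the type of input penalty used in Lee and Sutton's simulations. The greedy policy for $V$ is $\tanh(F_c^{\mathsf T}\nabla V)$, taken componentwise.

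If $\Delta t<\infty$ and $V_0$ is smooth and bounded, then by induction each closed loop in (2) is smooth and bounded, and so is each $V_i$. The run then exists for all $i$.

**Theorem 2** *Let $r$ be smooth with $\|r\|_{C^2}<\infty$, and let $c$ be a regular value of $r$ with $\{r\ge c\}$ compact. Let $D$ be a component of $\{r>c\}$ and let $K\subset D$ be compact. Fix $\bar\rho>0$ and $\Delta t\in(0,\infty]$. For all sufficiently small $\delta>0$, if*

$$|\rho-\bar\rho|,\quad\|f_d\|_{C^0},\quad\|F_c-I\|_{C^0},\quad\|R_0-r\|_{C^0},\quad\|V_0-r/\bar\rho\|_{C^1}\ \le\ \delta,$$

*then every policy $\pi_i$, $i\ge1$, produced by (2) satisfies $\rho v_{\pi_i}\le\sup_Dr+\delta$ on $K$.*

Here $r/\bar\rho$ is the value of the zero policy in the unperturbed problem. For $\Delta t=\infty$, the bound holds for as long as the run exists.

**Proof.** First take $\delta=0$, and write $\bar\pi=\tanh(\nabla r/\bar\rho)$ and $\bar V$ for the first policy and critic. Then

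$$\bar V(x)-\frac{r(x)}{\bar\rho}=\int_0^{\Delta t}e^{-\bar\rho t}\sum_j\ln\cosh\frac{\partial_jr(X_t)}{\bar\rho}\,dt .$$

Thus $\bar\rho\bar V\ge r$, strictly where $\nabla r\neq0$. So $\bar V$ clears $b/\bar\rho$ for every regular value $b$ of $r$.

Put $\bar O=\{\bar\rho\bar V>c\}$. Along $\bar\pi$ the function $r$ is nondecreasing, and it increases strictly at regular points. By Lemma 1, every trajectory from $\bar O$ enters the invariant set $\{r>c\}$. By Lemma 2, distinct components of $\{r>c\}$ lie in distinct components of $\bar O$.

Choose a regular value $c'\in(c,\min_Kr)$. By compactness, there is $\eta\in(0,c'-c)$ such that $\bar\rho\bar V>c'+\eta$ on $\{r\ge c'-\eta\}$.

Now let $\delta>0$. Subtracting a constant from $V_0$ changes no policy in (2). After subtracting $C\delta$ we have $\rho V_0\le h(x,0,\nabla V_0)$, so $\pi_1$ supports $V_0$.

As $\delta\to0$, the closed-loop field of $\pi_1$ converges uniformly to the Lipschitz field $\bar\pi$. Its reward converges uniformly to that of $\bar\pi$, which is bounded and uniformly continuous. Gronwall's inequality and discounting give $V_1\to\bar V$ uniformly. For small $\delta$, the set $A=\{R_0\ge c'\}$ therefore satisfies

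$$K\subseteq A\subseteq\{r\ge c'-\eta\}\subseteq\{\rho V_1>c'\}\subseteq\bar O .$$

So $V_1$ clears $c'/\rho$, and the component of $\{\rho V_1>c'\}$ through a point of $K$ meets $A$ only inside $D$. Apply Corollary 1(a) to the monotone chain $V_1,\pi_1,V_1,\pi_2,V_2,\dots$. □

## 4 Exact IPI on an Open Set of Scalar Problems

For exact IPI, Theorem 2 leaves open the possibility that a typical trapped run breaks down after finitely many steps. This is a real concern. Improvement takes a derivative, and the value typically has only finite regularity at a repelling equilibrium. We now exclude breakdown on an open set.

### 4.1 Normal Form and Main Result

Let $n=1$, $\mathcal U=\mathbb R$, $f=f_d(x)+F_c(x)u$ and $R=R_0(x)-u^2/2$.

**Assumption 1** The nonconstant polynomial $\bar r$ is bounded above, and at each of its critical points

$$0\ne\bar r''<\kappa_*:=(\sqrt5-1)/8 .$$

The upper bound restricts only the local minima. We consider all data and initial policies with

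$$|\rho-1|,\quad\|R_0-\bar r\|_{C^3},\quad\|f_d\|_{C^3},\quad\|F_c-1\|_{C^3},\quad\|\pi_0\|_{C^3}\ \le\ \delta.\tag{3}$$

A change of variables and a potential-based shaping of the reward (Ng, Harada, and Russell, 1999) remove $f_d$, $F_c$ and $\rho$. In the coordinate $\xi=\int_0^x dx'/F_c(x')$ the dynamics are $\dot\xi=b(\xi)+u$, where $b=f_d/F_c$. Put $\Psi(\xi)=\int_0^\xi b$, use $\rho t$ as time and $(b+u)/\rho$ as action, and set

$$r=(R_0-b^2/2+\rho\Psi)/\rho^2.$$

Integration by parts converts a return $v$ into the return $(v+\Psi)/\rho$ of the *normal form*, whose state we again call $x$:

$$\dot x=u,\qquad R=r(x)-u^2/2,\qquad\rho=1.\tag{4}$$

The boundary term vanishes if $\int e^{-\rho t}u^2dt<\infty$, because then $\xi_t=O(e^{\rho t/2})$. Otherwise both returns are $-\infty$. Greedy policies correspond to each other, and in (4) the update is $\pi_{i+1}=v_i'$.

As $\delta\to0$, $r\to\bar r$ in $C^3$ on compact sets, and the transformed initial policy has $C^3$ norm at most $C\delta$. Since $\bar r$ is a polynomial, we also have, uniformly for small $\delta$,

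$$|r''|+|r'''|\le C(1+|r'|),\qquad -\operatorname{sgn}(x)\,r'(x)\ge1\quad\text{for }|x|\ge C.\tag{5}$$

Call the components of $\mathbb R\setminus\{\text{local minima of }r\}$ the *basins*. Each basin contains exactly one critical point of $r$, which is a maximum.

**Theorem 3** *Under Assumption 1 there is $\delta>0$ such that, whenever (3) holds, exact IPI has the following properties in the normal form.*

*(P1) Every $\pi_i$ is an admissible policy, every $v_i$ is $C^1$, and $\pi_{i+1}$ is the unique greedy policy for $v_i$.*

*(P2) The limit $\hat v$ equals $r$ at each local minimum of $r$. On each basin, $\hat v$ is the largest return among trajectories that stay in that basin. In particular, $\hat v$ does not depend on $\pi_0$.*

*(P3) $\hat v=v_*$ if and only if $v_*=r$ at every local minimum of $r$.*

In this class, IPI therefore gains everything that is available without crossing a valley of the reward, and nothing more.

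### 4.2 The Iteration Near a Critical Point

Wherever an admissible policy $\pi$ is nonzero, differentiation along its trajectories shows that $v_\pi$ is $C^1$ and

$$\pi\,v_\pi'=v_\pi-r+\pi^2/2.\tag{6}$$

The difficulty lies at the zeros of $\pi_i$, which move from one iteration to the next. Near a minimum of $r$, larger values from a better basin can approach doubly exponentially fast. We show that the zero settles faster still.

Fix a critical point of $\bar r$, with second derivative $\bar\kappa$. Translate the nearby critical point of $r$ to $0$, and put

$$\kappa=r''(0),\quad\lambda=\frac{1-\sqrt{1-4\kappa}}2,\quad N(\ell)=\frac{\kappa-\ell^2}{1-2\ell},\quad M(\ell)=1-\frac{\kappa}{(1-\ell)N(\ell)}.$$

For a quadratic $r$ and $\ell<1/2$, one step of IPI sends $\ell(x-z)$ to $N(\ell)(x-M(\ell)z)$. The map $N$ is the scalar Newton iteration of Kleinman (1968). Since $\kappa=\lambda-\lambda^2$,

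$$\lambda-N=\frac{(\lambda-\ell)^2}{1-2\ell},\qquad N-\ell=\frac{(\lambda-\ell)(1-\lambda-\ell)}{1-2\ell},\qquad M=\frac{\ell\,(N-\ell)}{(1-\ell)N}.\tag{7}$$

The interval $[\kappa,\lambda]$ does not contain $0$. On it we have $\ell\le N(\ell)\le\lambda$, $0\le M(\ell)<1$ and $\ell(\kappa-\ell/2)>0$.

Let $\bar\lambda$ be the value of $\lambda$ at $\bar\kappa$, and let $\varphi=(1+\sqrt5)/2$. The inequality $\bar\kappa<\kappa_*$ is equivalent to $1/(1-2\bar\lambda)<\varphi$. We can thus fix $\mu,\theta,g$ with

$$\max\{\bar\lambda,0\}<\mu<\tfrac15,\qquad\frac1{1-2\mu}<\theta<g<\varphi.\tag{8}$$

By continuity, there are a compact interval $J$, with $[\bar\kappa,\bar\lambda]$ in its interior, and constants $\sigma,\omega\in(0,1/8)$ such that, for $\kappa$ near $\bar\kappa$, $\ell\in J$ and $|\ell'-\ell|\le\omega$,

$$|M(\ell)|\le1-3\sigma,\quad|N(\ell)|\ge\sigma,\quad|\ell'|\ge\sigma,\quad\ell'\le\mu,\quad\ell'(\kappa-\ell'/2)\ge\sigma.\tag{9}$$

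**Definition 3** A continuous function $\pi$ has *type* $(\ell,z,\Gamma)$ if

(T1) $|\pi(x)-\ell(x-z)|\le\Gamma(x-z)^2$ on the closure of its *window* $\{|x-z|<\omega/\Gamma\}$;

(T2) $\pi$ is $C^2$ with $|\pi''|\le\Gamma$ on $(-|z|,|z|)$.

Condition (T2) asks for derivatives only on an interval that excludes the current zero. This lets the induction close without losing derivatives.

**Lemma 3** *Given $K_0$, there are $\Gamma_0>1$ and $\varepsilon_0>0$, independent of small $\delta$, with the following property. Let $\pi$ be an admissible policy of type $(\ell,z,\Gamma)$, put $\Gamma_+=\Gamma^\theta$, and suppose that*

$$\ell\in J,\qquad\Gamma\ge\Gamma_0,\qquad\Gamma_+|z|\le\varepsilon_0.$$

*Suppose also that $|v_\pi|\le K_0$ on $[-1,1]$, and that $v_\pi>r$ at both ends of the window. Then $v_\pi$ is $C^1$ on the window, and $v_\pi'$ has type $(\ell_+,z_+,\Gamma_+)$, where*

$$|\ell_+-N(\ell)|\le\Gamma_+|z|,\qquad|z_+-M(\ell)z|\le\Gamma_+z^2.\tag{10}$$

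*The new window contains $0$ and $z$, and lies in the old one. On the rest of the old window, $v_\pi>r$. Finally, $|v_\pi(0)-r(0)|\le Cz^2$.*

**Proof.** See Appendix A. □

**Lemma 4** *Fix $\Gamma_1>1$ and $\varepsilon_0>0$, and let $\Gamma_{i+1}=\Gamma_i^\theta$. If $|\kappa-\bar\kappa|$, $|\ell_1-\bar\kappa|$ and $|z_1|$ are small enough, the following holds for every $i$. Whenever $(\ell_j,z_j)_{j\le i}$ satisfies (10) at each step $j\to j+1$, with $\Gamma_+=\Gamma_{j+1}$, we have $\ell_i\in J$ and $\Gamma_{i+1}|z_i|\le\varepsilon_0$.*

**Proof.** See Appendix B. □

### 4.3 Proof of Theorem 3

*The first step.* For small $\delta$, the flow of $\pi_0$ satisfies

$$|\partial_xX_t-1|+|\partial_x^2X_t|+|\partial_x^3X_t|\le C\delta e^{t/8}.$$

By (5) and Gronwall's inequality, $r'(X_t)-r'(x)$ and $r''(X_t)-r''(x)$ are at most $C\delta e^{t/8}(1+|r'(x)|)$ in modulus. We may therefore differentiate the integral defining $v_0$ three times. For $\pi_1=v_0'$ this gives

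$$|\pi_1-r'|+|\pi_1'-r''|\le C\delta(1+|r'|),\qquad|\pi_1''|\le C(1+|r'|).\tag{11}$$

Choose $K_0$, independent of $\delta$, that bounds $|\sup r|$ and bounds $|v_0|$ within distance $1$ of the critical points. By (11), at each critical point $\pi_1$ has type $(\ell_1,z_1,\Gamma_1)$. Here $\ell_1=\kappa+O(\delta)$, $z_1=O(\delta)$, and $\Gamma_1\ge\Gamma_0$ is independent of $\delta$. Take $\Gamma_1$ so large that the windows are disjoint.

Outside the middle halves of the windows, $|r'|$ is bounded below independently of $\delta$, and $\pi_1$ has the sign of $r'$. So $\pi_1$ is a policy with bounded trajectories, and $v_1\ge v_0$. Moreover,

$$v_1-r=\frac12\int_0^\infty e^{-t}\big[r'^2-(\pi_1-r')^2\big](X_t)\,dt\ \ge\ \frac14\int_0^\infty e^{-t}r'(X_t)^2\,dt-C\delta^2 .$$

The time needed to reach the middle half of a window from outside the windows is bounded below independently of $\delta$. Hence $v_1>r$ outside the windows when $\delta$ is small.

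*Induction.* Suppose that $\pi_i$ is an admissible policy with $v_i\ge v_0$, of type $(\ell_i,z_i,\Gamma_i)$ at each critical point, with parameters obtained through (10). Suppose also that, outside its windows, $v_i>r$ and $\pi_i$ has the sign of $r'$.

By Lemma 4 and $v_0\le v_i\le\sup r$, Lemma 3 applies. So $v_i\in C^1(\mathbb R)$, and $\pi_{i+1}=v_i'$ has the next type, with $\ell_{i+1}\in J$. Outside the new windows, $v_i>r$ and $\pi_i$ has the sign of $r'$. By (6), $\pi_{i+1}$ has that sign there too.

The only zeros of $\pi_{i+1}$ are thus the points $z_{i+1}$, and near them $|\pi_{i+1}(x)|\le C|x-z_{i+1}|$. A continuous scalar field with these properties has unique trajectories. They are bounded, since the field points inward for large $|x|$. So $\pi_{i+1}$ is an admissible policy. It supports $v_i$, whence $v_{i+1}\ge v_i$. This closes the induction and proves (P1).

*The limit.* The windows shrink to the critical points, where $\hat v=r$ by the last assertion of Lemma 3.

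Consider a compact interval on which $r'>0$; the case $r'<0$ is symmetric. For large $i$ we have $\pi_i>0$ there, and $G_i=2(v_i-r)$ lies between two fixed positive constants. Also $G_i\uparrow G=2(\hat v-r)$. Equation (6) is Heron's recursion $\pi_{i+1}=\frac12(\pi_i+G_i/\pi_i)$, so

$$\pi_{i+1}\ge\sqrt{G_i},\qquad\pi_{i+2}\le\tfrac12\pi_{i+1}+\tfrac12\,G/\sqrt{G_i}.$$

Thus $\pi_i\to\sqrt G$ pointwise and boundedly. Integrating $v_i'=\pi_{i+1}$ and passing to the limit shows that $\hat v$ is continuous and then $C^1$ away from the critical points, with

$$\hat v'=\operatorname{sgn}(r')\sqrt{2(\hat v-r)}\ne0.$$

Let $m$ be the maximum point of a basin. For $x$ in the basin and large $i$, the $\pi_i$-trajectory from $x$ stays in the basin. Hence $r(x)\le\hat v(x)\le r(m)$. It follows that $\hat v$ is also $C^1$ at $m$, and solves the HJBE $w=r+w'^2/2$ on the whole basin.

Any $C^1$ solution $w$ on an interval satisfies $w\ge r$ and, along trajectories in that interval,

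$$w(x)=\int_0^Te^{-t}\Big[R(X_t,U_t)+\tfrac12\big(U_t-w'(X_t)\big)^2\Big]dt+e^{-T}w(X_T).\tag{12}$$

If the return is finite, then $\limsup_{T\to\infty}e^{-T}r(X_T)\ge0$. So no trajectory that stays in the interval has return above $w(x)$. For $w=\hat v$, following $\dot x=\hat v'(x)$ toward $m$ gives equality. This proves (P2).

Necessity in (P3) follows from (P2). For sufficiency, it remains to consider a policy $\pi$ that first leaves the basin of $x$ at time $T$, through a minimum $z$. Then $v_\pi(z)\le v_*(z)=r(z)$. Letting the horizon in (12) increase to $T$, and using $\hat v\ge r$, gives $v_\pi(x)\le\hat v(x)$. □

## 5 Examples with a Smooth Optimal Policy

### 5.1 A Quartic Reward

Let

$$\bar r(x)=\tfrac1{16}x^2+8x^3-6x^4 .$$

It has nondegenerate maxima $m_\pm=\frac12(1\pm7/\sqrt{48})$, and a minimum at $0$ with $\bar r''(0)=1/8<\kappa_*$. So Assumption 1 holds.

**Theorem 4** *For this $\bar r$ there is $\delta>0$ such that the following holds for all data and initial policies satisfying (3), where $z$ is the local minimum of $r$.*

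*(a) The optimal value $v_*$ is $C^1$ and is attained by a globally asymptotically stabilizing policy. It is the only admissible $C^1$ value function that solves the HJBE.*

*(b) Exact IPI satisfies (P1), and its limit equals $v_*$ on $(z,\infty)$. However, $\hat v<v_*$ on all of $(-\infty,z]$, and*

$$v_*(z)-v_i(z)>2/5\qquad\text{for every }i.$$

**Proof.** We work in the normal form, and keep the names $m_\pm$ for the maxima of $r$. Put $w=\hat v$ on $(z,\infty)$.

For $r=\bar r$, moving right from $0$ at unit speed for one time unit and then resting earns at least

$$e^{-1}\bar r(1)-\tfrac12(1-e^{-1})>0.44 .$$

By (P2) and continuity of this return, $w(z+)-r(z)>0.43$ for small $\delta$.

Continue $w$ to the left by $w'=\sqrt{2(w-r)}$. The interval $[m_-,z]$ has length below $0.01$. On it, $r$ varies by less than $10^{-3}$, and $w'\le\sqrt6$ because $w-r\le\max r-r<3$. Hence $w>r$ on this interval.

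To the left of $m_-$ we have $r'>0$. At a largest zero of $w-r$ in that region, the right derivative of $w-r$ would be $-r'<0$, which is impossible. The equation has sublinear growth in $w$, so $w$ extends to a $C^1$ solution of the HJBE on $\mathbb R$.

Since $w'$ has the sign of $m_+-x$, it is a policy and makes $m_+$ globally asymptotically stable. By (12), $w=v_*$. Also by (12), any $C^1$ solution of the HJBE on $\mathbb R$ dominates $v_*$. If that solution is a value function, it equals $v_*$. This proves (a).

For (b), we have $v_i(z)\le\hat v(z)=r(z)<w(z)-0.43$. For $x<z$, the bounded trajectory that attains $\hat v(x)$ stays to the left of $z$, whereas the solution of $\dot x=w'(x)$ crosses $z$. The square in (12) therefore has positive integral, and $\hat v(x)<w(x)$. In the original variables, all gaps are multiplied by $\rho=1+O(\delta)$. □

For the unperturbed problem, $v_*$ is real analytic. Away from $m_+$ this follows from its differential equation. Near $m_+$, the graph of $v_*'$ is the stable manifold of the saddle $(m_+,0)$ of $\dot x=p$, $\dot p=p-\bar r'(x)$, and its tangent is not vertical.

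**Remark 3 (Relation to Lee and Sutton's hypotheses)** The limit in Theorem 4 jumps at $z$. So the proviso on $\hat v$ in (C2) fails on an open set, and the lower semicontinuity in their Theorem 4 cannot be improved to continuity for well-defined runs. A statement like (C1) does not exclude this. On $\{v_i\}\cup\{v_*\}$, the embedding $v_i\mapsto2^{-i}$, $v_*\mapsto0$ gives a metric in which PI is a contraction.

We verify differentiability and the existence of greedy policies *along the run*. Lee and Sutton assume them for all admissible policies, and we do not claim that. The blanket $C^1$ assumption already fails for linear-quadratic regulation. In (4) with $r=-x^2$, take $\pi(x)=1-x$ for $x\ge1$ and $\pi(x)=2(1-x)$ for $x\le1$. The one-sided derivatives of $v_\pi$ at $1$ are $-1$ and $-2/3$.

### 5.2 Arbitrarily Little Progress in Any Dimension

Take the setting of Section 3.3 with $\bar\rho=1$, and fix $\eta\in(0,1/4)$. Choose a smooth $w_1:\mathbb R\to\mathbb R$ with bounded derivatives, with limits $-2$ at $\pm\infty$, and whose only critical point is the maximum $w_1(0)=1$.

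On a compact interval $I\subset(-\infty,0)$, require $\ln\cosh w_1'\ge1$, with value $1$ at the midpoint and $2$ at both ends. Taking $I$ short and close to $0$, we can also arrange $w_1\ge1-\eta$ on $I$. Define

$$w(x)=w_1(x_1)-3\sum_{j\ge2}\big(1-e^{-x_j^2}\big),\qquad r=w-\sum_j\ln\cosh\partial_jw .$$

For the unperturbed problem, $w$ is a bounded smooth solution of the HJBE. So $v_*=w$, and the optimal policy $\tanh\nabla w$ is smooth and globally asymptotically stabilizing.

On the slab $\{x_1\in I\}$ we have $r\le0$, and on its two faces $r\le-1$. On a small closed ball $K$ around the midpoint of $I\times\{0\}$, we have $r\ge-2\eta$ and $w\ge1-2\eta$. Pick a regular value $c\in(-1,-2\eta)$. The set $\{r\ge c\}$ is compact because $r\le w$, and the component of $\{r>c\}$ containing $K$ lies in the slab.

By Theorem 2, $\rho v_{\pi_i}\le\delta$ on $K$ for every $i\ge1$. Meanwhile, the policy $\tanh\nabla w$ earns at least $1-3\eta$ on $K$ in all sufficiently close problems. The initial gap $v_*-V_0$ on $K$ is at most $1+3\eta$. So the fraction of this gap that the iteration ever closes can be made arbitrarily small.

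## 6 Conclusions

With continuous policies and deterministic discounted dynamics, policy improvement conserves the homotopy type of every cleared superlevel set. As a result, IPI has local optima that survive perturbation of both the problem and the initialization. We proved this for truncated evaluation in every dimension and for exact evaluation in dimension one. In higher dimensions, exact IPI obeys the same bound for as long as it exists, but we have not proved that it exists forever on an open set. We do not claim that the constant $\kappa_*$ is optimal.

A globally convergent method must violate a hypothesis of Theorem 1. It can use discontinuous policies, add noise, compare states at a positive distance as finite-difference schemes do, or allow the value to decrease. Damping the update or evaluating more accurately does not help.

## Appendix

### A Proof of Lemma 3

Write $v=v_\pi$, $y=x-z$, $\zeta=|z|$, $N=N(\ell)$, $M=M(\ell)$ and $a=1/\mu>5$. Constants $C$ do not depend on $\pi$, $\Gamma$ or $z$. We take $\Gamma_0$ large and $\varepsilon_0\le\min\{\sigma,\omega/4\}$ small.

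By (T1), on the closed window $\pi(x)=\ell'(x)y$ with $|\ell'(x)-\ell|\le\omega$. So (9) applies to $\ell'(x)$, and in particular $|\pi|\ge\sigma|y|$.

**Step 1: comparison with a quadratic.** Put

$$r_2=r(z)+r'(z)y+\tfrac12\kappa y^2,\qquad Q=r(z)+\frac{r'(z)}{1-\ell}\,y+\tfrac12Ny^2 .$$

Then $Q=r_2-\frac12\ell^2y^2+\ell yQ'$. By (6), the error $E=v-Q$ satisfies, for $y\ne0$,

$$E-\pi E'=s,\qquad s:=(r-r_2)+(\pi-\ell y)\Big(Q'-\frac{\pi+\ell y}2\Big).\tag{A.1}$$

By (T1) and Taylor's formula, $|s|\le C\Gamma y^2(|y|+\zeta)$.

Let $\tau\in[0,\infty]$ be the exit time from the closed window of the trajectory from $x$. Until that time, $|X_t-z|\le|y|e^{\mu t}$. Hence $e^{-\tau}\le(\Gamma|y|/\omega)^a$. We have

$$E(x)=\int_0^\tau e^{-t}s(X_t)\,dt+e^{-\tau}E(X_\tau),$$

where the last term is absent if $\tau=\infty$. Since $|E|\le C$ on the closed window and $3\mu<1$,

$$|E|\le C\Gamma y^2(|y|+\zeta)+C(\Gamma|y|)^a.$$

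Dividing (A.1) by $\pi$ now gives

$$|E'|\le C\Gamma|y|(|y|+\zeta)+C\Gamma^a|y|^{a-1}.$$

Thus $v$ is $C^1$ on the window, with $E(z)=E'(z)=0$.

Set $\Lambda=\Gamma+\Gamma^a\Gamma_+^{3-a}$. By (8), $\theta>1$ and $\theta(a-2)>a$, so

$$\Lambda/\Gamma_+\to0\qquad\text{as }\Gamma\to\infty.\tag{A.2}$$

Let $P(x)=N(x-Mz)$, so that $Q'=P+O(\zeta^2)$. We obtain

$$|E'|+|v'-P|\le C\Lambda(|y|+\zeta)^2\qquad\text{for }|y|\le2\omega/\Gamma_+.\tag{A.3}$$

This range lies in the old window when $\Gamma_0$ is large.

Between $0$ and $z$, (A.3) gives $|v'|\le C\zeta$. Since $v(z)=r(z)$, it follows that $|v(0)-r(0)|\le C\zeta^2$.

If $z=0$, then (A.2) and (A.3) show that $v'$ has type $(N,0,\Gamma_+)$, and we go directly to Step 3.

**Step 2: the new zero.** Let $z\ne0$ and $I=[-(1-\sigma)\zeta,(1-\sigma)\zeta]$. On $I$ we have $\sigma\zeta\le|y|\le2\zeta$. Define

$$\|F\|_I=\sum_{k=0}^2\zeta^k\sup_I|F^{(k)}|,$$

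which satisfies $\|F_1F_2\|_I\le C\|F_1\|_I\|F_2\|_I$.

On $I$, the function $\pi-\ell y$ is bounded by $4\Gamma\zeta^2$ and its second derivative by $\Gamma$. By the mean value theorem, its first derivative is bounded by $C\Gamma\zeta$. Since $\Gamma\zeta\le1$,

$$\|\pi-\ell y\|_I\le C\Gamma\zeta^2,\qquad\|1/\pi\|_I\le C/\zeta,\qquad\|s\|_I\le C\Gamma\zeta^3 .$$

By (A.3), $|E|+\zeta|E'|\le C\Lambda\zeta^3$ on $I$. Differentiating $E'=(E-s)/\pi$ twice shows that $E\in C^3(I)$ and

$$|v''-N|\le C\Lambda\zeta,\qquad|v'''|\le C\Lambda\qquad\text{on }I.\tag{A.4}$$

The points $Mz\pm\Gamma_+\zeta^2$ have modulus at most $(1-2\sigma)\zeta$. At these points $P$ has opposite signs and modulus at least $\sigma\Gamma_+\zeta^2$, whereas $|v'-P|\le C\Lambda\zeta^2$. By (A.2), $v'$ has a zero $z_+$ between them. Put $\ell_+=v''(z_+)$.

Now (A.2) and (A.4) give (10) and (T2) for $v'$. By Taylor's formula they also give the inequality in (T1) for $x\in I$.

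It remains to check (T1) when $x\notin I$ and $|x-z_+|\le\omega/\Gamma_+$. Then $|y|\le2\omega/\Gamma_+$ and $|x-z_+|\ge\sigma\zeta$, so $|y|+\zeta\le C|x-z_+|$. Also $|P(z_+)|\le C\Lambda\zeta^2$ by (A.3). Therefore

$$|v'(x)-\ell_+(x-z_+)|\le|v'(x)-P(x)|+|P(z_+)|+|N-\ell_+|\,|x-z_+|\le C\Lambda(x-z_+)^2,$$

and $C\Lambda\le\Gamma_+$ by (A.2). The assertions about the position of the new window follow from $|z_+|\le\zeta\le\omega/(4\Gamma_+)$.

**Step 3: the region between the windows.** Let $x$ lie in the old window but not in the new one. Then $y\neq0$ and

$$|y|\ge\frac{\omega}{2\Gamma_+}\ge\frac{\omega\,\zeta}{2\varepsilon_0}.$$

With $k=\pi(r'-\pi/2)$, equation (6) gives

$$(v-r)(x)=\int_0^\tau e^{-t}k(X_t)\,dt+e^{-\tau}(v-r)(X_\tau).$$

On the window, $r'=\kappa y+O(\zeta+y^2)$. By (9), for large $\Gamma_0$,

$$k\ge\sigma y^2-C\big(\zeta|y|+|y|^3\big)\ge\tfrac12\sigma y^2-C\zeta^2 .$$

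If $\ell>0$, then $|X_t-z|\ge|y|$. So the integrand is positive for small $\varepsilon_0$, and the exit term is positive by hypothesis.

If $\ell<0$, then $\tau=\infty$ and $|X_t-z|\ge|y|e^{-Ct}$. So $(v-r)(x)\ge y^2/C-C\zeta^2$, which is positive for small $\varepsilon_0$. □

### B Proof of Lemma 4

Since $g<\varphi$, we can choose $\alpha$ with $g-1<\alpha<1/g$. Put $q_i=\exp(-g^i)$, so that $q_{i+1}=q_i^g$. Since $\theta<g$, we have $\Gamma_{i+1}=q_i^{-o(1)}$. By (7), uniformly for $\ell\in J$ and $\kappa$ near $\bar\kappa$,

$$|N(\ell)-\lambda|\le C|\ell-\lambda|^2,\qquad|M(\ell)|\le C|\ell-\lambda|.$$

Suppose that

$$|\ell_i-\lambda|\le q_i^\alpha,\qquad|z_i|\le q_i.\tag{B.1}$$

There is $i_0$, uniform for $\kappa$ near $\bar\kappa$, such that for $i\ge i_0$ this implies $\ell_i\in J$ and $\Gamma_{i+1}|z_i|\le\varepsilon_0$, and (10) gives

$$|\ell_{i+1}-\lambda|\le Cq_i^{2\alpha}+\Gamma_{i+1}q_i\le q_{i+1}^\alpha,\qquad|z_{i+1}|\le Cq_i^{1+\alpha}+\Gamma_{i+1}q_i^2\le q_{i+1}.$$

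Here we used $g<2$, $g\alpha<1$ and $g<1+\alpha$. So (B.1) propagates from $i_0$ onward.

If $\kappa=\ell_1=\bar\kappa$ and $z_1=0$, then (10) forces $z_i=0$ and $\ell_{i+1}=N(\ell_i)$. By (7), $\ell_i$ increases within $[\bar\kappa,\bar\lambda]$ to $\bar\lambda$, and the convergence is quadratic. Since $g<2$, we can enlarge $i_0$ so that this sequence satisfies (B.1) strictly at $i_0$.

As $(\kappa,\ell_1,z_1)\to(\bar\kappa,\bar\kappa,0)$, the first $i_0$ terms of all sequences obeying (10) converge uniformly to those of this sequence. For sufficiently close initial data, the conclusion of the lemma therefore holds for $i\le i_0$, and (B.1) holds at $i_0$. □
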